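\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ty}{\mathsf{T}}
\newcommand{\Co}{\mathsf{C}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\gW}{\gamma^{W}}

\title{Distribution-Free Ergodic Singular Control in Any Dimension\\ and the Price of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-run regulation of a $d$-dimensional system with additive noise, a convex coercive holding cost and proportional intervention costs. The controller knows only a compact set containing the drift and a bound on the cumulative covariance of the martingale part. Jump sizes, jump intensities and serial dependence are otherwise arbitrary.

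We prove that the resulting game has a value, equal to the minimum of a deterministic convex program. A minimizer yields an optimal policy, and Markov-modulated jump processes approach the worst case. The solution is explicit when $d=1$. It is also explicit in every dimension for Euclidean intervention costs, a quadratic holding cost and a centered ball of drifts.

We then compare the robust value with the value under Brownian noise of the same covariance, for zero drift, quadratic holding costs and an intervention cost given by a norm. The largest ratio stays bounded over a family of norms if and only if their duals have uniformly bounded type~2 constants. It is at most $4$ for the Euclidean norm, of order $(\log d)^{1/3}$ for $\ell^1$, and of order $d^{1/3}$ for $\ell^\infty$. Compound Poisson noise already produces these rates.
\end{abstract}

\noindent{\small\textbf{Keywords:} robust control, singular stochastic control, ergodic control, model uncertainty, jump processes, type and cotype}

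\noindent{\small\textbf{AMS 2020 Subject Classification:} 93E20, 90C47, 90C25, 46B07}

\section{Introduction}

A firm that manages several inventories, cash accounts or asset positions must keep a vector of levels near a target while paying for each adjustment. With proportional adjustment costs and a long horizon, this is an ergodic singular control problem. Its solution depends on the law of the noise, which is hard to estimate when the noise contains rare, large shocks. Means and covariances are much easier to obtain.

\citet{ADF} study such a problem for a one-dimensional jump-diffusion whose drift and jump intensity are uncertain. They prove a verification theorem, compute barrier policies for negative exponential jumps, and measure numerically the loss from ignoring ambiguity. They name multidimensional systems and other forms of ambiguity as directions for further work. Our starting point is their Lemma~1 and Proposition~1, which bound the robust value using only a drift bound and a second moment. We ask what the exact value is when this is all that is known, and how far it can be from the value of a diffusion model.

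In several dimensions even the Brownian problem is difficult. Its value is the eigenvalue of an elliptic equation with a gradient constraint \citep{MRT,Hynd,PST}, or the value of a linear program over measures \citep{KS,CRT}. Explicit solutions are known in special cases such as radial or separable ones, and optimal policies have been characterized under structural assumptions \citep{DF,CCF}. Ambiguity sets described by moments go back to \citet{Scarf}. Dynamic versions include the single-item model of \citet{XG}, in which demand itself is a martingale, and discrete-time linear systems for which affine policies are optimal \citep{TIKK,MP}. We know of no earlier solution of a multidimensional singular control problem over all martingale noises with a given covariance bound.

The first contribution of this paper is such a solution (Theorem~\ref{thm:main}). Let $K$ be the convex body whose support function gives the intervention cost, $c$ the convex holding cost, $h$ the support function of the set of drifts, and $\Sigma$ the bound on the cumulative covariance per unit of time. In every dimension the game has the value
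\[
\gamma=\min_{P\succ0,\ D^2f\succeq P}\Big\{\tfrac12\tr(\Sigma P^{-1})+\operatorname*{ess\,sup}_{p\in K}\big[c(\nabla f(p))+h(p)\big]\Big\},
\]
and an optimal policy is built from the minimizer. No differential equation has to be solved. For Euclidean intervention costs, $c(x)=x^\top Ax$ and zero drift, the formula gives $\gamma=3(\tr(A^{1/2}\Sigma)/4)^{2/3}$ for all positive definite $A$ and $\Sigma$, and reflection in an ellipsoid is optimal. In general $\nabla f$ is nonlinear, and requiring it to be affine can cost a factor of order $d^{1/3}$.

The second contribution determines when a Brownian model gives the right order of magnitude for the worst case (Theorem~\ref{thm:price} and Corollary~\ref{cor:type}). We take zero drift, quadratic holding costs and an intervention cost given by a norm. The ratio of the robust value to the Brownian value is then bounded independently of the dimension exactly when the dual norms have uniformly bounded type~2 constants. When they do not, the ratio is unbounded even for compound Poisson noise. For the $\ell^\infty$ norm, a policy that confines the state to the Brownian no-action region can have a worst-case cost at least of order $d^{1/6}$ times the robust optimum. By comparison, the misspecification costs tabulated by \citet{ADF}, in dimension one and for their narrower ambiguity set, are below three percent.

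Several tools are borrowed. Our lower bounds use a $K$-valued price process, as in duality theory for transaction costs \citep{CK}. Our finite programs use the interpolation inequalities for strongly convex functions \citep[see][]{THG}. The combination of Gaussian averaging with a minimax argument follows the pattern of the extension theorem of \citet{Maurey}. A link between cotype and the variation of vector-valued martingales appears in \citet{PX}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:problem} formulates the game and gives a verification result. Section~\ref{sec:solution} solves the game, and Section~\ref{sec:price} studies the price of robustness. Auxiliary proofs are in Appendix~\ref{app}.

\section{Controlled dynamics under ambiguity}\label{sec:model}

Fix $d\ge1$, a positive definite matrix $\Sigma$, and a nonempty compact convex set $B\subset\R^d$. We write $|v|_P^2=v^\top Pv$, and $\preceq$ is the positive semidefinite order on symmetric matrices.

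A \emph{model} $\fm$ is a filtered probability space satisfying the usual conditions, together with a process
\begin{equation}\label{eq:noise}
Z_t=\int_0^tb_s\,\rmd s+M_t,\qquad b_s\in B,\qquad \E[M_tM_t^\top]\preceq t\Sigma\quad\text{for all }t\ge0.
\end{equation}
Here $b$ is progressively measurable and $M$ is a c\`adl\`ag square-integrable martingale with $M_0=0$.

A \emph{control} in $\fm$ is an adapted c\`adl\`ag process $\xi$ of locally finite variation with $\xi_{0-}=0$. The controlled state is
\[
X_t=x+Z_t+\xi_t,\qquad X_{0-}=x.
\]
A \emph{policy} is a measurable map from paths of $Z$ to paths of $\xi$ that produces a control in every model. Thus a policy observes the noise but does not know the model.

\begin{remark}\label{rem:ADF}
Consider the model of \citet{ADF}, in their notation, with constant drift $b$ and $\E[Y^2]<\infty$. All its distorted laws satisfy \eqref{eq:noise} with $\Sigma=\sigma^2+r(1+\varepsilon)\E[Y^2]$ and with $B$ the interval of center $b$ and radius $\sigma\delta+\varepsilon r|\E[Y]|$. Condition \eqref{eq:noise} also allows uncertain jump sizes, stochastic volatility and clustered shocks. It restricts the cumulative covariance and leaves the instantaneous variance rate free. For a smaller class of models, our value is an upper bound.
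\end{remark}

\section{Formulation of the control problem, static program, and verification}\label{sec:problem}

\subsection{Formulation of the control problem}

The following assumption is in force throughout.

\begin{assumption}[Costs]\label{asm:costs}
The holding cost $c:\R^d\to[0,\infty)$ is convex and $c(x)\to\infty$ as $|x|\to\infty$. A displacement $v$ costs $\rho(v)=\max_{p\in K}(-p\cdot v)$, where $K\subset\R^d$ is compact and convex and has $0$ in its interior.
\end{assumption}

For $d=1$ and $K=[-c_U,c_D]$, upward and downward interventions have unit costs $c_U$ and $c_D$. Set
\[
h(p)=\max_{b\in B}b\cdot p,\qquad c^*(y)=\sup_x\{x\cdot y-c(x)\}.
\]
Convexity and coercivity give $c(x)\ge a|x|-a'$ for some $a,a'>0$. In particular, $c^*$ is finite near $0$.

Let $R_t=\int_{[0,t]}\rho(\rmd\xi/\rmd|\xi|)\,\rmd|\xi|$ be the cumulative intervention cost, and define
\[
J_x(\fm,\xi)=\limsup_{t\to\infty}\frac1t\,\E\Big[\int_0^tc(X_s)\,\rmd s+R_t\Big].
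\]
The upper and lower values are
\[
\overline\gamma=\inf_{\text{policies }\xi}\ \sup_{\fm}J_x(\fm,\xi),\qquad
\underline\gamma=\sup_{\fm}\ \inf_{\text{controls }\xi\text{ in }\fm}J_x(\fm,\xi).
\]
In $\underline\gamma$ the controller knows the model and observes its whole filtration, so $\underline\gamma\le\overline\gamma$.

\subsection{Static program and verification}

Call $(P,f)$ \emph{admissible} if $P\succ0$, $f:K\to\R$ is continuous, and $f-\frac12|\cdot|_P^2$ is convex. Put
\[
g(f)=\sup\big\{c(\nabla f(p))+h(p):\ p\in\operatorname{int}K,\ f\text{ differentiable at }p\big\},
\]
\begin{equation}\label{eq:program}
\Phi(P,f)=\tfrac12\tr(\Sigma P^{-1})+g(f),\qquad \Gamma=\inf_{(P,f)\text{ admissible}}\Phi(P,f).
\end{equation}
The gradient of a convex function is continuous on the full-measure set where it exists. Hence $g(f)$ is also an essential supremum, and \eqref{eq:program} is a convex program. The pair $(I,\frac12|\cdot|^2)$ shows that $\Gamma<\infty$.

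To an admissible pair with $\Phi(P,f)<\infty$ we attach a potential and a region:
\[
V(x)=\max_{p\in K}\{p\cdot x-f(p)\},\qquad G_f=\{x:\ c(x)+h(\nabla V(x))\le g(f)\}.
\]

\begin{lemma}\label{lem:potential}
The function $V$ is convex, bounded below and continuously differentiable. Its gradient takes values in $K$, and
\begin{equation}\label{eq:smooth}
V(z)\le V(x)+\nabla V(x)\cdot(z-x)+\tfrac12|z-x|_{P^{-1}}^2\qquad(x,z\in\R^d).
\end{equation}
The set $G_f$ is compact, and there is a Borel map $\Theta:\R^d\to G_f$ with $V(x)-V(\Theta x)=\rho(\Theta x-x)$.
\end{lemma}

The proof is in Appendix~\ref{app:potential}. Define the policy $\xi^f$ as follows. Let $\tau_0=0$ and
\[
\tau_{n+1}=\inf\{t>\tau_n:\ |Z_t-Z_{\tau_n}|>1/(1+t)\}.
\]
At each finite $\tau_n$, move the state from $X_{\tau_n-}+\Delta Z_{\tau_n}$ to its image under $\Theta$, and do nothing at other times. Since $Z$ is c\`adl\`ag, the times $\tau_n$ do not accumulate. By construction, $\operatorname{dist}(X_t,G_f)\le1/(1+t)$.

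When $f(p)=m\cdot p+\frac12|p|_P^2$, a stationary policy is also available. The \emph{affine reflection} associated with $(m,P)$ is the normal Skorokhod reflection in $m+PK$ for the inner product $u^\top P^{-1}v$. After a jump it projects the state onto $m+PK$. This reflection problem has a unique nonanticipative solution for every c\`adl\`ag input \citep{Tanaka,LS}.

\begin{proposition}[Verification]\label{prop:verification}
Let $(P,f)$ be admissible with $\Phi(P,f)<\infty$. Then $J_x(\fm,\xi^f)\le\Phi(P,f)$ for every $x$ and every model $\fm$. If $f(p)=m\cdot p+\frac12|p|_P^2$, the affine reflection satisfies the same bound.
\end{proposition}

The proof is in Appendix~\ref{app:verification}.

\section{Characterization of the optimal policy}\label{sec:solution}

\subsection{Value of the game and worst-case models}

Lower bounds come from a process of marginal prices.

\begin{lemma}\label{lem:dual}
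In a given model, let $(p_t)$ be an adapted $K$-valued pure-jump process whose jumps occur with bounded intensity. Suppose that $p_t+\int_0^ty_s\,\rmd s$ is a martingale for a bounded progressively measurable process $y$. Then every control satisfies
\[
J_x(\fm,\xi)\ge\liminf_{t\to\infty}\frac1t\,\E\Big[\sum_{0<s\le t}\Delta p_s\cdot\Delta M_s+\int_0^t\big(b_s\cdot p_s-c^*(y_s)\big)\,\rmd s\Big].
\]
\end{lemma}

The proof is in Appendix~\ref{app:dual}.

\begin{theorem}[Solution of the game]\label{thm:main}
Under Assumption~\ref{asm:costs}, for every $d\ge1$ and $x\in\R^d$,
\[
\underline\gamma=\overline\gamma=\Gamma=:\gamma.
\]
The infimum in \eqref{eq:program} is attained, and $\xi^f$ is an optimal policy for any minimizer $(P,f)$. The supremum defining $\underline\gamma$ is unchanged if it is restricted to models in which $Z$ is driven by the states and transitions of a stationary irreducible finite Markov chain, with $\E[M_tM_t^\top]=t\Sigma$.
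\end{theorem}

\begin{proof}
Proposition~\ref{prop:verification} gives $\overline\gamma\le\Gamma$. We prove the reverse bound in four steps.

\smallskip\noindent\textbf{Step 1. Finite programs.}
Fix $r>0$ such that $0,re_1,\dots,re_d\in K$, and let $F=\{p_1,\dots,p_n\}\subset K$ contain these points. Let $\Gamma_F$ be the infimum of $\frac12\tr(\Sigma P^{-1})+g$ over $P\succ0$, $g\in\R$, $x_i\in\R^d$ and $f_i\in\R$, subject to
\begin{equation}\label{eq:finite}
c(x_i)+h(p_i)\le g,\qquad f_i+x_i\cdot(p_j-p_i)+\tfrac12|p_j-p_i|_P^2\le f_j\quad(i\ne j).
\end{equation}
The constraint at the point $0$ forces $g\ge0$. The program is convex, and it is strictly feasible: take $P=I$, $x_i=2p_i$, $f_i=|p_i|^2$ and $g$ large. By \citet[Theorem~28.2]{Rock}, there are nonnegative multipliers $\mu_i$ and $\pi_{ij}$ for the two families of constraints at which the Lagrange dual function $D$ equals $\Gamma_F$.

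\smallskip\noindent\textbf{Step 2. The multipliers define a Markov chain.}
Minimizing the Lagrangian over $g$ and the $f_i$ shows that $D(\mu,\pi)>-\infty$ requires
\begin{equation}\label{eq:balance}
\sum_i\mu_i=1,\qquad \sum_j\pi_{ij}=\sum_j\pi_{ji}\quad\text{for all }i.
\end{equation}
If \eqref{eq:balance} holds and all $\mu_i>0$, minimizing over the $x_i$ gives
\begin{equation}\label{eq:D}
D(\mu,\pi)=\inf_{P\succ0}\tfrac12\big[\tr(\Sigma P^{-1})+\tr(\Lambda P)\big]+\sum_i\mu_i\big[h(p_i)-c^*(y_i)\big],
\end{equation}
where
\[
y_i=\sum_j\frac{\pi_{ij}}{\mu_i}(p_i-p_j),\qquad \Lambda=\sum_{i\ne j}\pi_{ij}(p_j-p_i)(p_j-p_i)^\top.
\]
Since $c^*$ is finite near $0$, $D$ is finite when $\mu$ is uniform and all $\pi_{ij}$ equal one small positive number. Mix this point with the optimal multipliers. By concavity of $D$, for every $\epsilon>0$ we obtain strictly positive multipliers satisfying \eqref{eq:balance} and $D(\mu,\pi)\ge\Gamma_F-\epsilon$.

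By \eqref{eq:balance}, the chain on $F$ with rates $\pi_{ij}/\mu_i$ has invariant law $\mu$. It is irreducible, and $\Lambda\succ0$.

\smallskip\noindent\textbf{Step 3. The chain defines a nearly worst-case model.}
Let $(p_t)$ be this chain, started from $\mu$. When $p_t=p_i$, set $y_t=y_i$ and let $b_t$ be a fixed point of $B$ with $b_t\cdot p_i=h(p_i)$. Define
\[
P=\Lambda^{-1/2}\big(\Lambda^{1/2}\Sigma\Lambda^{1/2}\big)^{1/2}\Lambda^{-1/2},\qquad
M_t=P\Big(p_t-p_0+\int_0^ty_s\,\rmd s\Big).
\]
Then $M$ is a martingale with $\E[M_tM_t^\top]=tP\Lambda P=t\Sigma$, so we have a model $\fm$. Moreover, $\E\sum_{0<s\le t}\Delta p_s\cdot\Delta M_s=t\tr(\Lambda P)$ and $\tr(\Lambda P)=\tr(\Sigma P^{-1})$. Lemma~\ref{lem:dual} and \eqref{eq:D} give, for every control,
\[
J_x(\fm,\xi)\ge\tr(\Lambda P)+\sum_i\mu_i\big[h(p_i)-c^*(y_i)\big]\ge D(\mu,\pi)\ge\Gamma_F-\epsilon.
\]
Hence $\Gamma_F\le\underline\gamma$, and only models of the stated form have been used.

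\smallskip\noindent\textbf{Step 4. Passage to the limit.}
Take increasing sets $F_k$ whose union $F_\infty$ is dense in $K$, and put $\Gamma_\infty=\sup_k\Gamma_{F_k}\le\underline\gamma<\infty$. For each $k$ choose a feasible point of \eqref{eq:finite} that is within $1/k$ of optimal, with $f_i=0$ at the point $0$.

By coercivity, the $x_i$ are bounded uniformly in $i$ and $k$. By \eqref{eq:finite}, so are the $f_i$. Adding the constraints for $(i,j)$ and $(j,i)$ gives
\[
|p_j-p_i|_P^2\le(x_j-x_i)\cdot(p_j-p_i).
\]
Applied to the pairs $(0,re_l)$, this bounds $P$. The objective bounds $P^{-1}$ and $g$.

A diagonal subsequence therefore yields $P\succ0$, $g$, and bounded families $x(p)$ and $f(p)$ indexed by $p\in F_\infty$. They satisfy \eqref{eq:finite} and $\frac12\tr(\Sigma P^{-1})+g\le\Gamma_\infty$. Extend $f$ by
\[
f(q)=\sup_{p\in F_\infty}\big\{f(p)+x(p)\cdot(q-p)+\tfrac12|q-p|_P^2\big\}.
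\]
The function $f-\frac12|\cdot|_P^2$ is a finite supremum of affine functions on $\R^d$, so $(P,f)$ is admissible. Also $x(p)\in\partial f(p)$ for $p\in F_\infty$. If $f$ is differentiable at $q\in\operatorname{int}K$, then $x(p)\to\nabla f(q)$ as $p\to q$ in $F_\infty$. Thus $g(f)\le g$, and
\[
\Gamma\le\Phi(P,f)\le\Gamma_\infty\le\underline\gamma\le\overline\gamma\le\Gamma.\qedhere
\]
\end{proof}

\subsection{Explicit solutions}

\begin{corollary}[One dimension]\label{cor:1d}
Let $d=1$, $K=[-c_U,c_D]$, $B=[b_-,b_+]$ and $\Sigma=\sigma^2$. Then
\[
\gamma=\min_{\underline x<\overline x}\Big\{\frac{(c_U+c_D)\sigma^2}{2(\overline x-\underline x)}+\max\big\{c(\underline x)-c_Ub_-,\ c(\overline x)+c_Db_+\big\}\Big\},
\]
and reflection at a minimizing pair of barriers is optimal.
\end{corollary}

With the identification in Remark~\ref{rem:ADF}, this is the sharp form of the moment bound of \citet{ADF}.

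\begin{corollary}[Euclidean intervention costs]\label{cor:euclid}
Let $\rho(v)=|v|$, $B=\{|b|\le\delta\}$ with $\delta\ge0$, and $c(x)=x^\top Ax$ with $A\succ0$. Put $r_*=(\tr(A^{1/2}\Sigma)/4)^{1/3}$. Then
\[
\gamma=\delta+3r_*^2.
\]
It is optimal to reflect the state in the ellipsoid $\{x^\top Ax\le r_*^2\}$, in the direction $-A^{1/2}x$ at a boundary point $x$.
\end{corollary}

The matrices $A$ and $\Sigma$ need not commute, and the covariance affects only the size of the ellipsoid. In both corollaries the optimal $f$ is quadratic. This can fail badly.

\begin{proposition}\label{prop:nonlinear}
There is an absolute constant $a_0>0$ with the following property. Let $\rho$ be the $\ell^\infty$ norm on $\R^d$, $B=\{0\}$ and $\Sigma=I$. For some positive definite quadratic form $c$, every admissible pair with quadratic $f$ has $\Phi(P,f)\ge a_0d^{1/3}\gamma$.
\end{proposition}

These three results are proved in Appendix~\ref{app:explicit}.

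\section{The price of robustness}\label{sec:price}

We now isolate the effect of not knowing the law of the martingale part.

\begin{assumption}[Symmetry and zero drift]\label{asm:sym}
$B=\{0\}$, $K=-K$, $c$ is even, and $c(0)=0$.
\end{assumption}

Then $\rho$ is a norm and $K$ is the unit ball of its dual. Drift ambiguity is easy to restore: if $0\in B$ and $\gamma_0$ is the value for zero drift, Theorem~\ref{thm:main} places $\gamma$ between $\max\{\gamma_0,\max_Kh\}$ and $\gamma_0+\max_Kh$.

Let $\gW$ be the infimum of $J_x(\fm,\xi)$ over all controls and all models in which $Z$ is a Brownian motion, with covariance $\Sigma$, relative to the filtration. It does not depend on $x$, and $\gW\le\gamma$. Put
\[
G=\{x:\ c(x)\le\gW\}.
\]

For a symmetric convex body $L$, let $\|\cdot\|_L$ be the norm with unit ball $L$, and let $L^\circ$ be the polar body. With independent uniform signs $\varepsilon_k$, the \emph{type 2 constant} $\Ty(L)$ is the least number such that
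\[
\E\Big\|\sum_k\varepsilon_kp_k\Big\|_L^2\le\Ty(L)^2\sum_k\|p_k\|_L^2
\]
for all finite families $(p_k)$. Conditioning on absolute values shows that the same inequality holds with standard Gaussian coefficients. Always $\Ty(L)\ge1$, with equality for ellipsoids.

For a subspace $E\subset\R^d$, the quotient of $\rho$ by $E^\perp$ is
\[
\rho_E(v)=\min_{w\in E^\perp}\rho(v+w)=\max_{p\in K\cap E}p\cdot v.
\]
Let $\Co(\rho)$ be the largest \emph{cotype 2 constant} of a quotient. It is the least number such that
\[
\sum_k\rho_E(v_k)^2\le\Co(\rho)^2\,\E\,\rho_E\Big(\sum_k\varepsilon_kv_k\Big)^2
\]
for all $E$ and all finite families $(v_k)$.

\subsection{Upper and lower bounds}

We need one fact about the Brownian problem. It is a weak form of results of \citet{Hynd} and \citet{PST}. A direct proof under our assumptions is in Appendix~\ref{app:brownian}.

\begin{lemma}\label{lem:brownian}
Under Assumptions~\ref{asm:costs} and~\ref{asm:sym}, $\gW>0$. There is a convex function $U$ on $\R^d$ such that $\frac12\tr(\Sigma D^2U)\le\gW$ in the sense of distributions and
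\[
U(x)=\min_{z\in G}\{U(z)+\rho(x-z)\}\qquad(x\in\R^d).
\]
\end{lemma}

In particular, $G$ is a symmetric convex body.

\begin{theorem}[Price of robustness]\label{thm:price}
Let Assumptions~\ref{asm:costs} and~\ref{asm:sym} hold.
\begin{enumerate}
\item[(i)] We have $\gamma\le4\,\Ty(K)\,\Ty(G^\circ)\,\gW$. If $c$ is a quadratic form, then $\gamma\le4\,\Ty(K)^{2/3}\gW$. In each case an affine reflection satisfies the bound in every model.
\item[(ii)] Fix $\rho$ and $0<C<\Co(\rho)$. There are $A,\Sigma\succ0$ and a symmetric compound Poisson process $Z$, with covariance $\Sigma$ and finitely many jump sizes, under which every control costs at least $\frac12C^{2/3}\gW$. Here $c(x)=x^\top Ax$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--3 prove (i), and Steps 4--6 prove (ii).

\smallskip\noindent\textbf{Step 1. The conjugate of the Brownian potential.}
Take $U$ from Lemma~\ref{lem:brownian} and set $f(p)=\max_{z\in G}\{p\cdot z-U(z)\}$ for $p\in\R^d$. This function is convex and Lipschitz, and $\nabla f\in G$ almost everywhere. If $p\in K$, then $p\cdot(x-z)\le\rho(x-z)$, so Lemma~\ref{lem:brownian} shows that $f$ coincides on $K$ with the convex conjugate $U^*$.

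We claim that, for every symmetric matrix $L$,
\begin{equation}\label{eq:hess}
\tr(L\Sigma L\,D^2f)\ge2\tr(L\Sigma)-2\gW\quad\text{as measures on }\operatorname{int}K.
\end{equation}
For $H\succ0$, expanding the squared Frobenius norm of $H^{1/2}L\Sigma^{1/2}-H^{-1/2}\Sigma^{1/2}$ gives
\[
\tr(L\Sigma LH)\ge2\tr(L\Sigma)-\tr(\Sigma H^{-1}).
\]
Let $U_\epsilon=U*\chi_\epsilon+\frac\epsilon2|\cdot|^2$, where $\chi_\epsilon$ is an even mollifier. The conjugate $U_\epsilon^*$ is smooth. Its Hessian $H$ at any point is the inverse of a value of $D^2U_\epsilon$, so $\tr(\Sigma H^{-1})\le2\gW+\epsilon\tr\Sigma$. Since $U_\epsilon\ge U$ and $U_\epsilon\to U$ pointwise, $U_\epsilon^*\to f$ pointwise on $K$. By convexity the convergence is locally uniform in $\operatorname{int}K$, and \eqref{eq:hess} follows.

\smallskip\noindent\textbf{Step 2. Gaussian averaging.}
Let $p_1,\dots,p_n\in K$ span $\R^d$, and let $\mu_i>0$ sum to one. Put $\theta=\sqrt3\,\Ty(K)$ and
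\[
\zeta=\theta^{-1}\sum_i\sqrt{\mu_i}\,\eta_ip_i,
\]
where the $\eta_i$ are independent standard normal variables. Then $\E\|\zeta\|_K^2\le1/3$, so $\beta:=\mathbb P(\zeta\in\operatorname{int}K)\ge2/3$.

Let $P_\mu\succeq0$ be the integral of the density of $\zeta$ against the matrix-valued measure $D^2f$. Since $\nabla f$ is bounded, Gaussian integration by parts shows that $P_\mu$ is finite and
\begin{equation}\label{eq:stein}
\sqrt{\mu_i}\,P_\mu p_i=\theta\,\E[\eta_i\nabla f(\zeta)].
\end{equation}
By \eqref{eq:hess}, and because $D^2f\succeq0$ everywhere,
\[
\tr(L\Sigma LP_\mu)\ge2\beta\big(\tr(L\Sigma)-\gW\big).
\]
If $P_\mu v=0$ for some $v\ne0$, this fails for $L=tvv^\top$ with $t$ large. Hence $P_\mu\succ0$, and the choice $L=\beta P_\mu^{-1}$ gives
\begin{equation}\label{eq:trace}
\tr(\Sigma P_\mu^{-1})\le2\gW/\beta\le3\gW.
\end{equation}
Next put $a_i=\sqrt{\mu_i}\,\|P_\mu p_i\|_G$, and choose $w_i$ with $\|w_i\|_{G^\circ}=a_i$ and $w_i\cdot\sqrt{\mu_i}P_\mu p_i=a_i^2$. By \eqref{eq:stein} and $\nabla f\in G$,
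\[
\sum_ia_i^2=\theta\,\E\Big[\nabla f(\zeta)\cdot\sum_i\eta_iw_i\Big]\le\theta\,\E\Big\|\sum_i\eta_iw_i\Big\|_{G^\circ}\le\theta\,\Ty(G^\circ)\Big(\sum_ia_i^2\Big)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:average}
\sum_i\mu_i\|P_\mu p_i\|_G^2\le\theta^2\,\Ty(G^\circ)^2.
\end{equation}

\smallskip\noindent\textbf{Step 3. One matrix for all of $K$.}
The set $\mathcal P=\{P\succ0:\tr(\Sigma P^{-1})\le3\gW\}$ is closed and convex. By \eqref{eq:trace} and \eqref{eq:average},
\[
\inf_{P\in\mathcal P}\sum_i\mu_i\|Pp_i\|_G^2\le\theta^2\,\Ty(G^\circ)^2
\]
for every strictly positive probability vector $\mu$. Mixing with the uniform vector extends this to the whole simplex. The sum is convex in $P$ and linear in $\mu$. The minimax theorem and coercivity in $P$ give one $P\in\mathcal P$ with $\|Pp_i\|_G\le\theta\,\Ty(G^\circ)$ for all $i$. Such matrices form a compact set, so the finite intersection property yields
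\[
P\in\mathcal P,\qquad PK\subset\sqrt3\,\Ty(K)\,\Ty(G^\circ)\,G.
\]
Apply Proposition~\ref{prop:verification} to the pair $(\lambda P,\frac\lambda2|\cdot|_P^2)$. For $1/\lambda=\sqrt3\,\Ty(K)\Ty(G^\circ)$, the cost is at most
\[
\Big(\frac{3}{2\lambda}+1\Big)\gW\le4\,\Ty(K)\,\Ty(G^\circ)\,\gW.
\]
If $c$ is quadratic, then $\Ty(G^\circ)=1$ and the cost is at most $\big(\frac3{2\lambda}+3\lambda^2\Ty(K)^2\big)\gW$. For $\lambda=(2\Ty(K))^{-2/3}$ this equals $9\cdot2^{-4/3}\,\Ty(K)^{2/3}\gW<4\,\Ty(K)^{2/3}\gW$.

\smallskip\noindent\textbf{Step 4. Choice of $A$ and $\Sigma$.}
Choose $E$ and $v_1,\dots,v_n$ such that the numbers $\mu_k=\rho_E(v_k)^2$ are positive and sum to one, and
\[
\ell:=\E\,\rho_E\Big(\sum_k\varepsilon_kv_k\Big)<1/C.
\]
Take $p_k\in K\cap E$ with $p_k\cdot v_k=\sqrt{\mu_k}$. Replace $E$ by the span of the $p_k$, and each $v_k$ by its orthogonal projection on this span. The $\mu_k$ do not change and $\ell$ does not increase. Now append small vectors $v_{n+1},\dots,v_m\in E$ so that the $v_k$ span $E$. From here on $\ell$ refers to all $m$ vectors, and we keep $\ell<1/C$.

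On $E$, the matrices $S=\sum_{k\le n}\mu_kp_kp_k^\top$ and $\Sigma_E=\sum_{k\le m}v_kv_k^\top$ are positive definite. Let $Q\succ0$ on $E$ solve $QSQ=\Sigma_E$, and put $\alpha=\tr(QS)=\tr(Q^{-1}\Sigma_E)$. By the Cauchy--Schwarz inequality,
\[
1=\sum_{k\le n}\sqrt{\mu_k}\,p_k\cdot v_k\le\Big(\sum_{k\le n}\mu_k|p_k|_Q^2\Big)^{1/2}\Big(\sum_{k\le m}|v_k|_{Q^{-1}}^2\Big)^{1/2}=\alpha.
\]
On $\R^d=E\oplus E^\perp$, set $\Sigma=\Sigma_E\oplus I$ and $A=Q^{-1}\oplus\epsilon I$, with $\epsilon>0$ to be chosen.

\smallskip\noindent\textbf{Step 5. Compound Poisson noise is expensive.}
At time $0$ and at the points of a unit-rate Poisson process, draw independent vectors equal to $\pm p_k$ with probabilities $\mu_k/2$. Let $p_t$ be the latest draw. At each Poisson point, let $Z$ jump by $Q$ times the new draw. Add an independent symmetric compound Poisson process in $E^\perp$ with identity covariance and finitely many jump sizes. Then $Z$ has covariance $\Sigma$.

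Lemma~\ref{lem:dual} applies with $y_t=p_t$. The new draw is centered and independent of the old one, so $\sum\Delta p\cdot\Delta Z$ has mean rate $\tr(QS)=\alpha$. Also $\E\,c^*(p_t)=\frac14\E|p_t|_Q^2=\alpha/4$. Thus every control costs at least $3\alpha/4$, for every $\epsilon$.

\smallskip\noindent\textbf{Step 6. Brownian noise is cheap.}
Write $Z=\sum_{k\le m}v_kW^k+W^\perp$ with independent standard Brownian motions $W^k$ in $\R$ and $W^\perp$ in $E^\perp$. For $u>0$, let the $Y^k$ be independent stationary solutions of
\[
\rmd Y^k_t=-u\operatorname{sgn}(Y_t^k)\,\rmd t+\rmd W_t^k.
\]
Their invariant density is $ue^{-2u|y|}$, which has variance $1/(2u^2)$. Choose an odd map $w:\{\pm1\}^m\to\R^d$ with
\[
w(\varepsilon)\in\sum_k\varepsilon_kv_k+E^\perp,\qquad \rho(w(\varepsilon))=\rho_E\Big(\sum_k\varepsilon_kv_k\Big).
\]
Move the state to $\sum_kv_kY_0^k$ at time $0$, and then apply the velocity $-u\,w(\operatorname{sgn}Y_t)$. In addition, reset the $E^\perp$ component of the state to zero at all multiples of a time $t_0$.

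The $E$ component of the state is $\sum_kv_kY^k_t$, and its mean holding cost is $\alpha/(2u^2)$. The velocity costs $u\ell$ per unit of time. The process $Y$ is stationary and ergodic, and $\E\,w(\operatorname{sgn}Y_t)=0$. By the mean ergodic theorem, the cost rate of the resets tends to $0$ as $t_0\to\infty$. For fixed $t_0$, the holding cost of the $E^\perp$ component is $O(\epsilon)$. With $u=(\alpha/\ell)^{1/3}$ we obtain
\[
\limsup_{\epsilon\downarrow0}\gW\le u\ell+\frac{\alpha}{2u^2}=\frac32\,\ell^{2/3}\alpha^{1/3}.
\]
The ratio of $3\alpha/4$ to this bound is $\frac12(\alpha/\ell)^{2/3}>\frac12C^{2/3}$. A small $\epsilon$ proves (ii).
\end{proof}

\subsection{Dependence on the dimension and the cost of ignoring ambiguity}

For a norm $\rho$ on $\R^d$, define the \emph{price of robustness}
\[
\Pi(\rho)=\sup\big\{\gamma/\gW:\ A,\Sigma\succ0\big\},\qquad\text{where }c(x)=x^\top Ax\text{ and }B=\{0\}.
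\]
Theorem~\ref{thm:price} gives
\begin{equation}\label{eq:sandwich}
\tfrac12\,\Co(\rho)^{2/3}\le\Pi(\rho)\le4\,\Ty(K)^{2/3}.
\end{equation}

\begin{corollary}\label{cor:type}
Over any family of norms on finite-dimensional spaces, $\Pi(\rho)$ is bounded if and only if $\Ty(K)$ is bounded. Every norm on $\R^d$ satisfies $\Pi(\rho)\le4d^{1/3}$. Moreover,
\[
\Pi(\ell^1_d)\asymp(\log2d)^{1/3},\qquad
\Pi(\ell^q_d)\le\frac4{(q-1)^{1/3}}\ \ (1<q\le2),\qquad
\Pi(\ell^q_d)\asymp d^{\frac13-\frac2{3q}}\ \ (2\le q\le\infty),
\]
where the implied constants are absolute.
\end{corollary}

The proof is in Appendix~\ref{app:type}. The upper bound in \eqref{eq:sandwich} holds for all martingales, while the lower bound uses only compound Poisson processes. The corollary therefore holds for every intermediate class of models, such as centered L\'evy processes with covariance $\Sigma$.

\begin{remark}
For $d=1$, $\rho(v)=|v|$ and $c(x)=x^2$, the classical Brownian solution \citep{Karatzas} has barriers $\pm(3\sigma^2/4)^{1/3}$ and value $(3\sigma^2/4)^{2/3}$. Corollary~\ref{cor:1d} gives barriers $\pm(\sigma^2/4)^{1/3}$ and $\gamma/\gW=3^{1/3}$. Here ambiguity narrows the band.
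\end{remark}

The Brownian Hamilton--Jacobi--Bellman equation reads $\frac12\tr(\Sigma D^2U)+c=\gW$ on its no-action region. For a convex solution, that region lies in $G$. The next result therefore applies to any policy that confines the state to it.

\begin{corollary}\label{cor:misspec}
Let Assumption~\ref{asm:sym} hold and let $c$ be a quadratic form. A policy that keeps the state in $G$ in every model has worst-case cost at least
\[
\frac{2}{3\sqrt3}\Big(\frac{\gamma}{\gW}\Big)^{1/2}\gamma.
\]
For the $\ell^\infty$ norm and suitable $A$ and $\Sigma$, this is at least an absolute constant times $d^{1/6}\gamma$.
\end{corollary}

\begin{proof}
Let $\hat\gamma$ be the worst-case cost of the policy. Rescaling $(P,f)$ in \eqref{eq:program} shows that the robust value for the holding cost $sc$ is $s^{1/3}\gamma$. In that problem the policy costs at most $s\gW+\hat\gamma$. Hence $\hat\gamma\ge\sup_{s>0}(s^{1/3}\gamma-s\gW)$, which is the stated bound. The last claim follows from Corollary~\ref{cor:type}.
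\end{proof}

\section{Concluding remarks}

When only drift and cumulative covariance bounds are known, convex ergodic singular control with additive noise reduces to a static convex program in every dimension. For zero drift and quadratic holding costs, the geometry of the intervention norm decides whether jumps can make the problem much more expensive than its Brownian counterpart.

Three questions remain open here. The two sides of \eqref{eq:sandwich} may differ by a factor $O((\log2d)^{2/3})$, and we do not know the exact order for every norm. For nonquadratic $f$, our optimal policy uses a vanishing tolerance, and we have not constructed a stationary reflection. Finally, Theorem~\ref{thm:main} does not give the exact value under a pointwise bound on the variance rate.

\appendix
\section{Some Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:potential}}\label{app:potential}

Set $f=+\infty$ outside $K$, so that $V=f^*\ge-f(0)$. By strong convexity, the maximizer $p$ defining $V(x)$ is unique. Hence $V$ is continuously differentiable, $\nabla V(x)=p\in K$, and $x\in\partial f(p)$. Inserting
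\[
f(q)\ge f(p)+x\cdot(q-p)+\tfrac12|q-p|_P^2
\]
in the definition of $V(z)$ gives \eqref{eq:smooth}. The set $G_f$ is compact because $c$ is coercive and $h$ is bounded on $K$.

By \citet[Theorem~25.6]{Rock}, $\partial f(p)$ is the sum of two sets. The first is the closed convex hull of the limits of $\nabla f(p_k)$ along sequences $p_k\to p$. The second is the normal cone of $K$ at $p$. Write $x=\hat x+n$ accordingly. Convexity of $c$ and continuity of $c$ and $h$ give $c(\hat x)+h(p)\le g(f)$. Since $\hat x\in\partial f(p)$, we have $\nabla V(\hat x)=p$. Thus $\hat x\in G_f$, and
\[
V(x)-V(\hat x)=p\cdot n=\max_{q\in K}q\cdot n=\rho(\hat x-x).
\]
The set of $\hat x\in G_f$ with $V(x)-V(\hat x)=\rho(\hat x-x)$ is therefore nonempty and compact, and it has a closed graph in $x$. Its lexicographic minimum defines a Borel map $\Theta$.

\subsection{Proof of Proposition \ref{prop:verification}}\label{app:verification}

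Mollifications of $V$ satisfy \eqref{eq:smooth}, and they converge uniformly to $V$ together with their gradients. Apply It\^o's formula to them, splitting each jump of $X$ into the jump of $Z$ followed by that of $\xi$. Bound the second-order terms by \eqref{eq:smooth} and pass to the limit. With $\xi^c$ the continuous part of $\xi$, this gives
\begin{align*}
V(X_t)\le{}&V(x)+\int_0^t\nabla V(X_{s-})\cdot\rmd Z_s+\tfrac12\tr(P^{-1}[M]_t)\\
&+\int_0^t\nabla V(X_s)\cdot\rmd\xi_s^c+\sum_{0\le s\le t}\big(V(X_s)-V(X_s-\Delta\xi_s)\big).
\end{align*}

For $\xi^f$, the second line equals $-R_t$ by Lemma~\ref{lem:potential}. The same is true for the affine reflection. Indeed, in that case $m+P\nabla V(x)$ is the projection of $x$ on $m+PK$. An inward normal $n$ at $m+Pp$ satisfies $n\cdot(q-p)\ge0$ for all $q\in K$, so $\rho(n)=-p\cdot n$. Moreover, $\nabla V$ is constant along each projection segment.

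Since $\nabla V$ is bounded and $\E[M]_t\preceq t\Sigma$, taking expectations yields
\[
\E\Big[\int_0^tc(X_s)\,\rmd s+R_t\Big]\le V(x)+f(0)+\frac t2\tr(\Sigma P^{-1})+\E\int_0^t\big(c(X_s)+h(\nabla V(X_s))\big)\,\rmd s.
\]
Under either policy, $\operatorname{dist}(X_s,G_f)\le1/(1+s)$. By uniform continuity on compact sets, the last integrand is at most $g(f)+o(1)$ as $s\to\infty$, with a deterministic error. Divide by $t$ and let $t\to\infty$.

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

We may assume that $J_x(\fm,\xi)<\infty$. Then $\E R_t<\infty$ for all $t$, and $\int_0^t\E|X_s|\,\rmd s=O(t)$ by coercivity. So $\E|X_{t_k}|$ is bounded along some sequence $t_k\to\infty$. Integration by parts gives
\[
p_t\cdot X_t-p_0\cdot x=\int_{(0,t]}X_{s-}\cdot\rmd p_s+\int_0^tp_{s-}\cdot\rmd Z_s+\sum_{0<s\le t}\Delta p_s\cdot\Delta M_s+\int_{[0,t]}p_s\cdot\rmd\xi_s.
\]
The jumps of $p$ are bounded and have bounded intensity. The first integral therefore has mean
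\[
-\E\int_0^tX_s\cdot y_s\,\rmd s\ge-\E\int_0^t\big(c(X_s)+c^*(y_s)\big)\,\rmd s.
\]
The second has mean $\E\int_0^tb_s\cdot p_s\,\rmd s$. The last is at least $-R_t$, because $p_s\in K$. Take expectations at $t=t_k$, divide by $t_k$, and let $k\to\infty$.

\subsection{Proofs of Corollaries \ref{cor:1d} and \ref{cor:euclid} and Proposition \ref{prop:nonlinear}}\label{app:explicit}

\paragraph{Corollary \ref{cor:1d}.}
For an admissible pair with finite $\Phi$, let $\underline x$ and $\overline x$ be the one-sided derivatives of $f$ at $-c_U$ and $c_D$. Then $P\le(\overline x-\underline x)/(c_U+c_D)$ and
\[
g(f)\ge\max\{c(\underline x)+h(-c_U),\ c(\overline x)+h(c_D)\}.
\]
Both bounds are equalities when $f'$ is affine and $P=f''$, because $c\circ f'+h$ is then convex. Theorem~\ref{thm:main} and Proposition~\ref{prop:verification} finish the proof.

\paragraph{Corollary \ref{cor:euclid}.}
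Put $H=A^{1/2}$. The pair $P=r_*H^{-1}$, $f=\frac12|\cdot|_P^2$ has $\Phi=\delta+3r_*^2$, and its affine reflection is the stated policy.

Conversely, let $\Phi(P,f)<\infty$. At each unit vector $p$, a limit $x$ of gradients of $f$ is a subgradient with $|Hx|^2\le g(f)-\delta=:r^2$. We show that $P\preceq r'H^{-1}$ for every $r'>r$. If not,
\[
\psi=f-\tfrac{r'}2|\cdot|_{H^{-1}}^2
\]
is strictly convex along some direction, so it attains its maximum over the unit ball at a unit vector $p$. For small $t>0$, the point $p-tHp$ lies in the ball, and
\[
\psi(p-tHp)-\psi(p)\ge-t\,x\cdot Hp+tr'-O(t^2)\ge t(r'-r)-O(t^2)>0.
\]
This is a contradiction. Hence $r>0$ and $P^{-1}\succeq H/r$, which gives
\[
\Phi(P,f)\ge\delta+r^2+\frac{\tr(H\Sigma)}{2r}\ge\delta+3r_*^2.
\]

\paragraph{Proposition \ref{prop:nonlinear}.}
Here $K$ is the unit ball of $\ell^1_d$. By \citet{Kashin}, there are an absolute constant $k$ and a subspace $E$ of dimension $n\ge d/2$ on which $|p|\le kd^{-1/2}\|p\|_1$. Write $p=p_E+p_\perp$, and take $c(x)=|x_E|^2+\epsilon|x_\perp|^2$.

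Every section of $K$ parallel to $E$ has diameter at most $2k/\sqrt d$. Choose a point in one section. By compactness, the $E$ components of all nearby sections lie within $3k/\sqrt d$ of the $E$ component of that point. A partition of unity therefore gives a smooth map $m:E^\perp\to E$ with $|p_E-m(p_\perp)|\le3k/\sqrt d$ on $K$. For $\lambda=d^{2/3}$ and $L$ large,
\[
f(p)=\lambda|p_E-m(p_\perp)|^2+L|p_\perp|^2
\]
satisfies $D^2f\succeq\lambda I$ on $K$, because the $E\times E$ block of its Hessian is $2\lambda I$. For $\epsilon$ small, we get $\gamma\le d/(2\lambda)+36k^2\lambda^2/d+1=O(d^{1/3})$.

For a quadratic $f$, we may take $P$ to be its Hessian and, by symmetry, drop its linear part. Let $O$ be the orthogonal projection on $E$, and put $r=\max_j|OPe_j|$. Then $g(f)\ge r^2$. The Cauchy--Schwarz inequality gives $\tr(OP)\le\sqrt{nd}\,r$ and $\tr(P^{-1})\ge n^2/\tr(OP)$. Thus $\Phi\ge r^2+d/(2^{5/2}r)$, which is at least an absolute constant times $d^{2/3}$.

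\subsection{Proof of Lemma \ref{lem:brownian}}\label{app:brownian}

Let $Z$ be Brownian with covariance $\Sigma$, and write $H_su(x)=\E\,u(x+Z_s)$ for $s>0$. Let $\mathcal C$ be the set of convex functions that vanish at $0$ and are $1$-Lipschitz for $\rho$. It is convex, and compact for locally uniform convergence. For $u\in\mathcal C$, define
\[
\mathcal Su(x)=\min_z\{\rho(z-x)+sc(z)+H_su(z)\}.
\]
This function is convex and $1$-Lipschitz for $\rho$. Comparison with $z=x$ shows that every minimizer satisfies $c(z)\le c(x)$. It follows that $u\mapsto\mathcal Su-\mathcal Su(0)$ is a continuous map of $\mathcal C$ into itself. By the Schauder--Tychonoff theorem, there are $U_s\in\mathcal C$ and $\gamma_s\in\R$ with $U_s+s\gamma_s=\mathcal SU_s$.

Let $z$ be a minimizer at $x$. The Lipschitz property gives $\rho(z-x)+H_sU_s(z)\ge H_sU_s(x)$, and Jensen's inequality gives $H_sU_s\ge U_s$. Hence
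\begin{equation}\label{eq:discrete}
0\le c(z)\le\gamma_s,\qquad H_sU_s-U_s\le s\gamma_s,\qquad U_s(x)+s\gamma_s\ge U_s(z)+\rho(z-x).
\end{equation}

We next show that $\gamma_s\le\gW$. Take a control with finite cost $J$ in a Brownian model, and put $\phi(t)=\E\,H_sU_s(X_t)$. Use the fixed point equation at $X_t+Z_{t+s}-Z_t$, with the choice $z=X_{t+s}$, to get
\[
\phi(t)+s\gamma_s\le\E[R_{t+s}-R_t]+s\,\E\,c(X_{t+s})+\phi(t+s).
\]
Integration over $t\in[0,T]$ yields
\[
sT\gamma_s\le s\,\E\Big[R_{T+s}+\int_0^{T+s}c(X_t)\,\rmd t\Big]+\int_T^{T+s}\phi-\int_0^s\phi.
\]
Since $\int_0^T\E|X_t|\,\rmd t=O(T)$, the last two terms stay bounded along some sequence $T\to\infty$. Therefore $\gamma_s\le J$.

Let $U$ be a limit of $U_s$ along a sequence $s\downarrow0$. Testing the second inequality in \eqref{eq:discrete} against nonnegative smooth functions with compact support gives $\frac12\tr(\Sigma D^2U)\le\gW$. The other two inequalities, compactness of $G$ and the Lipschitz property give the stated formula for $U$.

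Finally, if $\gW=0$, then the convex function $U$ has zero Hessian and is affine. This is impossible, since the formula for $U$ shows that $U-\rho$ is bounded below.

\subsection{Proof of Corollary \ref{cor:type}}\label{app:type}

Let $\kappa$ be the norm of the Rademacher projection on $L^2$ with values in $(\R^d,\rho)$, that is, the $K$-convexity constant. It is the same for the dual space. We use three standard results \citep[see][]{Pisier,MS}.
\begin{enumerate}
\item[(a)] $\Ty(K)$ is at most $\kappa$ times the cotype 2 constant of $\rho$. In particular, $\Ty(K)\le\kappa\,\Co(\rho)$.
\item[(b)] $\kappa=O(\log2d)$.
\item[(c)] For each $m$ there is $\kappa_m<\infty$ such that $\kappa\le\kappa_m$ for every space with no subspace $2$-isomorphic to $\ell^1_m$. This is Pisier's theorem; the uniform form follows by applying it to $\ell^2$-sums.
\end{enumerate}
Facts (a) and (b) give the logarithmic gap mentioned in the concluding remarks.

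If $\Ty(K)$ is bounded over a family, then so is $\Pi(\rho)$, by \eqref{eq:sandwich}. Conversely, suppose that $\Pi(\rho)$ is bounded. Then $\Co(\rho)\le C_0$ for some $C_0$. If a subspace $E$ of $(\R^d,\|\cdot\|_K)$ is $2$-isomorphic to $\ell^1_m$, the quotient normed by $\rho_E$ is $2$-isomorphic to $\ell^\infty_m$. This forces $\Co(\rho)\ge\sqrt m/2$, so no such subspace exists for $m>4C_0^2$. By (c) and (a), $\Ty(K)$ is bounded over the family.

The remaining claims follow from \eqref{eq:sandwich} and the following estimates. John's theorem gives $\Ty(K)\le\sqrt d$ for every norm. For $\rho=\ell^q_d$ with $1<q\le2$, Khintchine's inequality gives $\Ty(K)^2\le1/(q-1)$. For $q\ge2$, comparison with the Euclidean norm gives $\Ty(K)\le d^{1/2-1/q}$, and the coordinate vectors give $\Co(\rho)\ge d^{1/2-1/q}$. For $q=1$, the maximal inequality for subgaussian variables gives $\Ty(K)^2=O(\log2d)$. Finally, $\ell^\infty_m$ is a quotient of $\ell^1_d$ whenever $2^{m-1}\le d$, as one sees by mapping the coordinate vectors onto the vertices of the cube up to sign. Hence $\Co(\ell^1_d)^2\ge\lfloor\log_2d\rfloor+1$.

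\end{document}
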